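# Stationary Policies for Constrained MDPs: From Any Unconstrained Learner, Without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to obtain one stationary policy for a discounted Markov decision process with $m$ constraints. Lagrangian methods turn an unconstrained learner with error $\delta$ into a *mixture* policy with error $O(\delta)$. Last-iterate methods avoid the mixture through regularization, which amplifies errors. Under function approximation, the recent guarantee of Lu et al. (2026b) needs $\tilde O(\epsilon^{-3.5})$ policy evaluations of accuracy $\epsilon^4$. We show that both costs can be removed. We give a black-box reduction that converts any mixture into a stationary policy with the same reward and constraint values, up to $\tilde O(\delta/(1-\gamma))$. It makes $\tilde O(m^2/(1-\gamma))$ calls to an unregularized, unconstrained learner, which is started from roll-in states and has some of its actions overridden. The reduction needs no critic, density ratio, coverage assumption or Slater condition, and its bounds do not depend on the numbers of states and actions. It yields a constrained counterpart of the classical approximate policy iteration bound: polylogarithmically many evaluations of accuracy $O(\epsilon)$ suffice, with arbitrary critics. In contrast, we prove that regularized dual descent can turn an error $\delta$ into $\Omega(\delta^{1/3})$.

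## 1 Introduction

A constrained Markov decision process (CMDP) asks for a policy that maximizes one expected return while keeping $m$ others above given thresholds (Altman, 1999). Some optimal policy is stationary, but in general it must randomize.

The standard way to reuse an unconstrained learner is to call it on a sequence of Lagrangian rewards and return a mixture of its answers (Miryoosefi et al., 2019; Zahavy et al., 2021). This works with any learner and preserves its accuracy. However, a mixture draws one component and then follows it forever, and every component may be far from feasible. An equivalent stationary policy can be computed from the occupancy measures of the components (Syed et al., 2008; Li et al., 2024), but these are unavailable in large state spaces.

Last-iterate methods address this by regularizing the Lagrangian (Ying et al., 2022; Gladin et al., 2023; Ding et al., 2023). Our starting point is Lu et al. (2026b), who analyze dual descent (`DD`) around a black-box solver without coverage assumptions. Three limitations remain:

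1. The solver must handle entropy regularization.
2. Its errors are amplified, so that accuracy $\epsilon$ requires approximation error $O(\epsilon^4)$.
3. Function approximation must be linear. The general case is left open.

| Method | Output | Evaluations | Tolerated critic error |
|---|---|---|---|
| Ding et al. (2020) | mixture | $O(\epsilon^{-2})$ | $O(\epsilon)$ |
| Xu et al. (2021) | selected iterate | $O(\epsilon^{-2})$ | $O(\epsilon)$ |
| Gladin et al. (2023) | stationary | $\mathrm{polylog}(1/\epsilon)$ | exact critics |
| Lu et al. (2026a) | log-linear | $O(\epsilon^{-6})$ | $O(\epsilon^{16})$ |
| Lu et al. (2026b) | log-linear | $\tilde O(\epsilon^{-3.5})$ | $O(\epsilon^{4})$ |
| **Theorem 3** (any critic) | stationary | $\mathrm{polylog}(1/\epsilon)$ | $O(\epsilon)$ |

*Table 1: Dependence on $\epsilon$. The papers measure critic error in different norms. We use the sup norm, as do Lu et al. (2026b).*

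**Contribution 1.** In Section 3, we show that the two usual ways of calling a solver are inadequate. Exact Lagrangian solutions do not determine a near-feasible stationary policy, and regularized `DD` can turn an error $\delta$ into $\Omega(\delta^{1/3})$.

**Contribution 2.** In Section 4, we prove the main result. Any policy can be converted into a stationary policy with nearly the same values by calling an unconstrained learner. The number of calls is polylogarithmic in $1/\epsilon$, and the learner's error transfers linearly. Hence, given such a learner, any guarantee for a mixture becomes a guarantee for a stationary policy.

**Contribution 3.** In Section 5, we instantiate the learner with policy iteration. This gives the last row of Table 1 and an $\tilde O(\epsilon^{-2})$ sample complexity for general, possibly non-convex, critic classes.

## 2 Problem Formulation & Background

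A CMDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transitions $P$, initial distribution $\rho$ and discount $\gamma\in[0,1)$. Its rewards $r,c_1,\dots,c_m$ take values in $[0,1]$, and its thresholds are $b_i\ge0$. Let $H=1/(1-\gamma)$.

A *policy* $\sigma$ may use the history and internal randomness. A *stationary* policy is a map $\pi:\mathcal S\to\Delta_{\mathcal A}$. Its value functions for a reward $R$ are $V^\pi_R$ and $Q^\pi_R$.

**Problem 1.** Maximize $V_r^\pi(\rho)$ over stationary $\pi$, subject to $V^\pi_{c_i}(\rho)\ge b_i$ for all $i\in[m]$.

We assume only that Problem 1 is feasible, and write $\pi^*$ for a solution. A policy $\sigma$ is *$\epsilon$-optimal* if $V_r^\sigma(\rho)\ge V_r^{\pi^*}(\rho)-\epsilon$ and $V^\sigma_{c_i}(\rho)\ge b_i-\epsilon$ for all $i$.

Let $n=m+1$ and $g=(r,c_1,\dots,c_m)$. Let $d_t^\sigma(s,a)$ be the law of $(s_t,a_t)$ under $\sigma$, with state marginal $d_t^\sigma(s)$. The value vector and its truncation are
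$$V(\sigma)=\sum_{t\ge0}\gamma^t\,\mathbb E_{d_t^\sigma}[g],\qquad J(\sigma)=\sum_{t<N}\gamma^t\,\mathbb E_{d_t^\sigma}[g].$$
Here, for a target $\epsilon\in(0,1)$, we set $\Lambda=1+\ln(4H^2/\epsilon)$ and let $N$ be the least positive integer with
$$H\gamma^N\le\xi:=\frac{\epsilon}{50N\Lambda}.$$
Then $N=O(H\Lambda)$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball in $\mathbb R^n$. The notation $\tilde O$ hides logarithmic factors, including those in the failure probability $q$.

A *mixture* $\sum_jp_j\sigma_j$ draws $j\sim p$ once and then follows $\sigma_j$. Its $d_t$, $V$ and $J$ are linear in $p$. Redrawing $j$ at every step, when the components are stationary, gives a stationary policy, but its values can be entirely different.

## 3 Limits of Dual Descent

Exact solutions of Lagrangian problems suffice to build an optimal mixture. They do not suffice to build a stationary policy.

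**Proposition 1.** For every $K$ there is a family of feasible CMDPs with $2K+2$ states, $m=2$ and $\gamma=1/2$, and a solver that exactly maximizes $\langle u,V(\pi)\rangle$ for every $u\in\mathbb R^n$, such that the following holds. Suppose an algorithm accesses the CMDP only through this solver and at most $K/100$ rollouts, and outputs a stationary policy. Then on some member of the family it violates a constraint by more than $1/40$ with probability at least $0.4$.

Entropy regularization resolves this when the solver is exact, but it is sensitive to errors.

**Proposition 2.** For every $\epsilon\le1/100$ there is a one-state CMDP with one constraint, and a solver, with the following properties. For all $\lambda\ge0$ and $\tau>0$, the solver's answer is within $520\epsilon^3$ of optimal for the reward $r+\lambda c$ with entropy coefficient $\tau$. The answer is also the softmax of a function within $130\epsilon^2$ of the soft $Q$-function. Yet no answer is $\epsilon$-optimal for the CMDP.

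Thus any `DD` method that returns an answer of its inner solver has worst-case error $\Omega(\delta^{1/3})$ with a $\delta$-optimal solver, and $\Omega(\sqrt\delta)$ with a $\delta$-accurate critic. This holds however $\lambda$ and $\tau$ are chosen.

## 4 From Mixtures to Stationary Policies

In Section 4.1, we show how to fix a small part of the final policy without losing value in one chosen direction. In Section 4.2, we choose the directions. We analyze the resulting algorithm in Section 4.3 and apply it to Problem 1 in Section 4.4.

### 4.1 Constructing a Commitment

A *commitment* is a function $\Gamma(a|s)\ge0$ with $\sum_a\Gamma(a|s)=1-\alpha$ for all $s$. We call $\alpha\in(0,1]$ its *free share*.

A commitment defines a *wrapped MDP*. At each step, the agent's action is executed with probability $\alpha$. Otherwise it is replaced by a draw from $\Gamma(\cdot|s)/(1-\alpha)$. A stationary policy $\pi$ in the wrapped MDP therefore acts as the stationary policy $\Gamma+\alpha\pi$ in the original MDP.

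**Assumption 1 (Learner).** Given $u\in\mathbb R^n$ with $\|u\|_1=1$, a commitment $\Gamma$, and an initial distribution $\nu$ that can be sampled, $\texttt{Learn}(u,\Gamma,\nu)$ returns a stationary policy $\pi$ with
$$V^{\Gamma+\alpha\pi}_{\langle u,g\rangle}(\nu)\ \ge\ \max_{\pi'}V^{\Gamma+\alpha\pi'}_{\langle u,g\rangle}(\nu)-\delta(\alpha).$$

This is an ordinary unconstrained problem, and one step of it costs one step of the original MDP. Assumptions on the value functions of all stationary policies carry over to it. So does linear or low-rank structure, with features $\sum_{a'}\Gamma(a'|s)\varphi(s,a')+\alpha\varphi(s,a)$.

A policy $\sigma$ *complies* with $\Gamma$ if
$$d_t^\sigma(s,a)\ge\Gamma(a|s)\,d_t^\sigma(s)\qquad\text{for all } t<N \text{ and all } (s,a).$$
Every policy complies with $\Gamma=0$. When $\alpha$ is small, every compliant policy has nearly the values of the stationary policy $\Gamma/(1-\alpha)$. Our goal is to drive $\alpha$ to zero while retaining a compliant policy with the desired values.

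Let $\texttt{Switch}(\sigma,\pi)$ be the policy that draws a time uniformly from $\{0,\dots,N-1\}$, follows $\sigma$ before that time, and follows $\pi$ from that time on. Let $\nu^\sigma(s)\propto\sum_{t<N}\gamma^td_t^\sigma(s)$, which can be sampled by running $\sigma$.

**Lemma 1.** Let $\bar\sigma$ comply with $\Gamma$, let $\pi=\texttt{Learn}(u,\Gamma,\nu^{\bar\sigma})$, and let $\beta=\texttt{Switch}(\bar\sigma,\Gamma+\alpha\pi)$. Then
$$\langle u,J(\beta)-J(\bar\sigma)\rangle\ge-\frac{H\delta(\alpha)}N-2\xi .$$

The next lemma is the central observation. The policy $\beta$ reaches every state that $\bar\sigma$ reaches, and sometimes plays $\pi$ there. Mixing in $\beta$ therefore raises the commitment at *all* states at once, and no density ratio has to be estimated.

**Lemma 2.** Let $\bar\sigma$ and $\sigma'$ comply with $\Gamma$, with $d_t^{\sigma'}\le2d_t^{\bar\sigma}$ for all $t<N$. Let $\pi$ be stationary and $\beta=\texttt{Switch}(\bar\sigma,\Gamma+\alpha\pi)$. If $w\in[0,1]$ and $0\le\kappa\le w/(2N)$, then $(1-w)\sigma'+w\beta$ complies with $\Gamma+\kappa\alpha\pi$.

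### 4.2 Algorithm Design

Lemma 1 controls the change in value only along $u$. To correct the other directions, we maintain a family of compliant mixtures $\sigma_k(h)$, $h\in\mathbb B$, whose weights are affine in $h$. Their values approximately fill an ellipsoid:
$$J(\sigma_k(h))\approx J(\sigma_{\rm in})+M_k(h-z_k).$$
The target $J(\sigma_{\rm in})$ is attained at $h=z_k$. We choose $u_k$ to point from the center toward the target, in the geometry of this ellipsoid.

**Algorithm 1.** *Input:* a policy $\sigma_{\rm in}$ and an accuracy $\epsilon$.

Set $\Gamma_0=0$, $\alpha_0=1$, $\sigma_0(h)\equiv\sigma_{\rm in}$, $M_0=\frac\epsilon4I$ and $z_0=0$. For $k=0,1,\dots$, while $\alpha_k>\epsilon/(4H^2)$:

1. Set $u_k=M_k^{-\top}z_k/\|M_k^{-\top}z_k\|_1$. If $z_k=0$, take any $u_k$ with $\|u_k\|_1=1$.
2. Set $\pi_k=\texttt{Learn}(u_k,\Gamma_k,\nu^{\sigma_k(0)})$ and $\beta_k=\texttt{Switch}(\sigma_k(0),\Gamma_k+\alpha_k\pi_k)$.
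3. Use rollouts to estimate $J(\beta_k)-J(\sigma_k(0))$ to sup-norm accuracy $\xi$. From the estimate $\hat D_k\in[-H,H]^n$, form
$$D_k=\hat D_k+\max\{0,-\langle u_k,\hat D_k\rangle\}\,\mathrm{sign}(u_k).$$
4. Write $\omega_k=M_k^{-1}D_k=|\omega_k|e_k$ with $|e_k|=1$, and set
$$\theta_k=\min\Big\{\frac18,\frac1{48n|\omega_k|}\Big\},\quad \eta_k=\theta_k|\omega_k|,\quad \psi_k=1-3\theta_k-4\eta_k^2,\quad \zeta_k=3\theta_k+8\eta_k^2 .$$
5. With $w_k(h)=\theta_k(1+\frac12\langle e_k,h\rangle)$, set
$$\sigma_{k+1}(h)=(1-w_k(h))\,\sigma_k\Big(\frac{\psi_kh+\zeta_kz_k}{1-w_k(h)}\Big)+w_k(h)\,\beta_k .$$
6. With $B_k=\psi_kI+\frac{\eta_k}2e_ke_k^\top$, set $M_{k+1}=M_kB_k$ and $z_{k+1}=B_k^{-1}\big((1-\zeta_k)z_k-\eta_ke_k\big)$.
7. With $\kappa_k=\theta_k/(4N)$, set $\Gamma_{k+1}=\Gamma_k+\kappa_k\alpha_k\pi_k$ and $\alpha_{k+1}=(1-\kappa_k)\alpha_k$.

*Return* $\pi_{\rm out}=\Gamma_T/(1-\alpha_T)$, where $T$ is the number of iterations.

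**Algorithmic details.** The family $\sigma_k(\cdot)$ is stored as an affine map from $\mathbb B$ to weights on $\sigma_{\rm in},\beta_0,\dots,\beta_{k-1}$. To run $\beta_j$, one draws its switching time and recursively draws a component of $\sigma_j(0)$. These history-dependent policies are used only in training. At *every step*, the output policy independently draws $k$ with probability proportional to $\kappa_k\alpha_k$ and acts by $\pi_k$. The algorithm does not need to know $\delta$.

### 4.3 Theoretical Analysis

Each iteration either commits a fixed fraction of the free share or stretches the ellipsoid by a fixed factor. This bounds the number of iterations, whatever the learner returns.

**Lemma 3.** Algorithm 1 is well defined, the weights of $\sigma_k(h)$ are affine in $h$, and $|z_k|\le1/2$ for all $k$. Moreover, $\sum_k\kappa_k\le\Lambda$ and $T=O(n^2H\Lambda^2)$.

**Lemma 4.** Suppose that all estimates in Step 3 are $\xi$-accurate. Then for all $k\le T$ and $h\in\mathbb B$, the policy $\sigma_k(h)$ complies with $\Gamma_k$, and
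$$\big\|J(\sigma_k(h))-J(\sigma_{\rm in})-M_k(h-z_k)\big\|_\infty\le E_k:=\frac\epsilon4+\sum_{j<k}\kappa_j\big(6H\delta(\alpha_j)+24N\xi\big).$$

Taking $h=z_T$ gives the main result.

**Theorem 1.** Under Assumption 1, for any policy $\sigma_{\rm in}$, Algorithm 1 uses $O(n^2H\Lambda^2)$ calls to $\texttt{Learn}$ and $\tilde O(n^2H^5/\epsilon^2)$ further rollouts of length $N$. With probability at least $1-q$, the stationary policy $\pi_{\rm out}$ satisfies
$$\|V(\pi_{\rm out})-V(\sigma_{\rm in})\|_\infty\le\epsilon+6H\sum_k\kappa_k\delta(\alpha_k).$$
The right side is at most $\epsilon+6H\Lambda\delta$ if $\delta(\alpha)\le\delta$. It is at most $\epsilon+6H\delta$ if $\delta(\alpha)\le\alpha\delta$.

All $n$ values are matched from both sides. The theorem therefore also applies to max-min objectives, to apprenticeship learning, and to any Lipschitz function of the value vector.

**Comparison to prior work.** Several ingredients have precedents.

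- Geometrically shrinking the share of an old policy appears in conservative policy iteration (Kakade and Langford, 2002) and in SMILe (Ross and Bagnell, 2010). Those methods query the old policy at any state they reach. We cannot do this for the stationary equivalent of a mixture.
- Learning from roll-in states follows Kakade and Langford (2002) and Bagnell et al. (2003).
- Aiming a scalar reward at a target vector goes back to Blackwell (1956) and Abbeel and Ng (2004).
- The determinant argument is of the kind used in ellipsoid and rescaling methods (Dunagan and Vempala, 2008; Dadush et al., 2020).

To our knowledge, Lemma 2, its combination with an ellipsoid of compliant mixtures, and the resulting reduction are new.

### 4.4 Solving the CMDP

The input mixture comes from a standard cutting-plane argument.

**Lemma 5.** Under Assumption 1, a $(\delta(1)+\epsilon)$-optimal mixture can be found with probability $1-q$, using $O(m\Lambda^2)$ calls to $\texttt{Learn}(\cdot,0,\rho)$ and $\tilde O(mH^2/\epsilon^2)$ rollouts.

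Applying Theorem 1 to this mixture gives the following.

**Theorem 2.** Under Assumption 1 with $\delta(\alpha)\le\delta$, a stationary $(2\epsilon+7H\Lambda\delta)$-optimal policy for Problem 1 can be found with probability $1-q$. This takes $O(m^2H\Lambda^2)$ calls to $\texttt{Learn}$ and $\tilde O(m^2H^5/\epsilon^2)$ further rollouts.

In particular, suppose that the learner needs $\tilde O(\delta^{-p})$ samples to be $\delta$-optimal with high probability, where $p\ge2$. Then a stationary constrained policy can be learned with $\tilde O(\mathrm{poly}(m,H)\,\epsilon^{-p})$ samples.

## 5 Handling Function Approximation

A *$\delta$-accurate critic* takes a stationary policy $\pi$ and returns functions within $\delta$ of $Q^\pi_r,Q^\pi_{c_1},\dots,Q^\pi_{c_m}$ in sup norm. Its errors may be arbitrary. We implement the learner with the cautious policy iteration rule of Weisz et al. (2022).

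**Lemma 6.** For $\delta\in(0,1)$, making $\lceil H\ln(2H/\delta)\rceil$ calls to a $\delta$-accurate critic implements $\texttt{Learn}$ with $\delta(\alpha)=5\alpha H\delta$.

**Theorem 3.** Given an $(\epsilon/H^2)$-accurate critic, a stationary $37\epsilon$-optimal policy for Problem 1 can be found with probability $1-q$. This takes $O(m^2H^2\Lambda^3)$ critic calls and the rollouts of Theorem 2.

The error is $O(H^2\delta)$ for a $\delta$-accurate critic, independently of $m$. This is the order of the classical bound for *unconstrained* approximate policy iteration (Bertsekas and Tsitsiklis, 1996).

We next extend the coreset condition of Lu et al. (2026b) to nonlinear classes.

**Assumption 2.** We are given a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-2H,2H]$ and a distribution $\varsigma$ from which rollouts can be started. They satisfy:

1. For every stationary $\pi$ and every $i$, $\min_{f\in\mathcal F}\|f-Q^\pi_{g_i}\|_\infty\le\epsilon_{\rm bias}$.
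2. For some $C\ge1$ and all $f,f'\in\mathcal F$, $\|f-f'\|_\infty^2\le C\,\mathbb E_\varsigma[(f-f')^2]$.

**Corollary 1.** Under Assumption 2 with $\epsilon_{\rm bias}=O(\epsilon/(H^2\sqrt C))$, a stationary $O(\epsilon)$-optimal policy can be found with probability $1-q$ from $\tilde O(m^2H^9C\ln|\mathcal F|/\epsilon^2)$ transitions.

**Comparison to prior work.** For linear critics, Tian et al. (2024) obtain a mixture from $\tilde O(\epsilon^{-3})$ samples, under the weaker model of local simulator access. Another route to a stationary policy is to imitate the mixture with the method of Moulin et al. (2025). That requires a known class containing the $Q$-functions, and for general classes its sample bound is $O(\epsilon^{-4})$. Theorems 1 and 2 require no such class.

For linear classes, imitation is the simpler route. For completeness, we record what the feature-matching argument of Moulin et al. gives when combined with Lemmas 5 and 6.

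**Proposition 3.** Suppose that, for all stationary $\pi$, every $Q^\pi_{g_i}$ is within $\epsilon_{\rm bias}\le\epsilon/(H\sqrt d)$ of the span of $d$ known features. Suppose also that rollouts can start at any state-action pair. Then a single log-linear $O(\epsilon)$-optimal policy can be found with probability $1-q$, using $O(mH\Lambda^3)$ critic calls and $\tilde O(\mathrm{poly}(m,d,H)/\epsilon^2)$ transitions.

## 6 Conclusion

Stationary policies for CMDPs can be obtained from an unconstrained learner with polylogarithmically many calls and a linear transfer of error. Two limitations remain. In the general case, the output stores $\tilde O(m^2H)$ of the learner's policies rather than one parameter vector. Also, the error bound loses a factor of $H$ relative to mixtures, and we do not know whether this is necessary.

---

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Proposition 1

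Draw independent uniform signs $\chi_1,\dots,\chi_K$. The actions are $\pm1$. From the initial state, action $j$ leads to the state $(i,j\chi_i)$, with $i$ uniform in $[K]$. The process then enters an absorbing state. For $j=\pm1$, let $c_j=1$ when action $j$ is played at a state $(i,j\chi_i)$. All other rewards are zero, and both thresholds are $1/4$.

Always playing $j$ gives $V_{c_j}=1/2$ and $V_{c_{-j}}=0$. The uniform mixture of these two policies is feasible, as is its stationary equivalent. If $\max_ju_j>0$, the solver always plays the maximizing $j$. Otherwise it plays $+1$ at the initial state and $-1$ elsewhere. These answers are optimal and do not depend on $\chi$.

For the output $\pi$, let $p_j$ be the probability of action $j$ at the initial state, and let $y_j=\frac1K\sum_i\pi(j\,|\,(i,j\chi_i))$. Then $V^\pi_{c_j}(\rho)=p_jy_j/2$.

Each rollout reveals at most one sign. An index with unrevealed sign contributes $1/K$ to $y_++y_-$ in expectation, and any other index contributes at most $2/K$. Hence $\mathbb E[y_++y_-]\le1.01$.

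If both violations are at most $1/40$, then $y_++y_-\ge0.45(1/p_++1/p_-)\ge1.8$. By Markov's inequality, this has probability less than $0.6$. The same bound then holds for some fixed $\chi$. ∎

### A.2 Proof of Proposition 2

Take $\gamma=0$ and actions $(a_1,a_2)\in\{0,1\}^2$. Let $r=\frac12(1-a_2)+8\epsilon a_1$, $c=a_2$ and $b=\frac12$. The optimal value is $\frac14+8\epsilon$. Writing $p_i=\Pr[a_i=1]$, every $\epsilon$-optimal policy has
$$p_1\ge\tfrac{13}{16},\qquad \tfrac12-\epsilon\le p_2\le\tfrac12+2\epsilon .$$

The regularized optimum is a product distribution with $p_1=1/(1+e^{-8\epsilon/\tau})$. If it is not $\epsilon$-optimal, the solver returns it. Otherwise $p_1\ge13/16$ forces $\tau\le8\epsilon$. In that case the solver lowers $p_2$ by $4\epsilon$, which violates the constraint by at least $2\epsilon$.

The loss in the regularized objective is $\tau$ times a KL divergence. It is at most $8\epsilon(4\epsilon)^2/(p_2(1-p_2))\le520\epsilon^3$. The logit of $p_2$ changes by at most $4\epsilon/(0.45\cdot0.55)$. Multiplying by $\tau$ gives a critic error of at most $130\epsilon^2$. ∎

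## B Proofs for Section 4

### B.1 Proof of Lemma 1

Let $R=\langle u,g\rangle$, so $|R|\le1$. Let $V^*$ be the optimal value function of the wrapped MDP for $R$. Write $\bar d_t=d_t^{\bar\sigma}$ and $\bar\pi=\Gamma+\alpha\pi$.

For $t<N$, compliance says that the conditional law of $a_t$ given $s_t=s$ has the form $\Gamma(\cdot|s)+\alpha p$ with $p\in\Delta_{\mathcal A}$. The Bellman inequality for $V^*$ therefore gives
$$\mathbb E_{\bar d_t}[R]+\gamma\,\mathbb E_{\bar d_{t+1}}[V^*]\le\mathbb E_{\bar d_t}[V^*].$$
Telescoping, and using $|V^*|\le H$,
$$\sum_{t'=t}^{N-1}\gamma^{t'}\mathbb E_{\bar d_{t'}}[R]\le\gamma^t\,\mathbb E_{\bar d_t}[V^*]+H\gamma^N .$$

The policy that switches at time $t$ agrees with $\bar\sigma$ before $t$. During steps $t,\dots,N-1$ it earns at least $\gamma^t\mathbb E_{\bar d_t}[V_R^{\bar\pi}]-H\gamma^N$. Averaging over $t$,
$$\langle u,J(\beta)-J(\bar\sigma)\rangle\ge-\frac{\sum_{t<N}\gamma^t}N\,\mathbb E_{\nu^{\bar\sigma}}\big[V^*-V_R^{\bar\pi}\big]-2H\gamma^N .$$
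Assumption 1 and $H\gamma^N\le\xi$ complete the proof. ∎

### B.2 Proof of Lemma 2

Fix $t<N$. Let $\mu_t(s)$ be the probability under $\beta$ that $s_t=s$ and the switching time is at most $t$. Then
$$d_t^\beta(s,a)=\frac{N-1-t}N\,d_t^{\bar\sigma}(s,a)+\mu_t(s)\big(\Gamma(a|s)+\alpha\pi(a|s)\big).\tag{1}$$

The event of switching exactly at time $t$ shows that $\mu_t(s)\ge d_t^{\bar\sigma}(s)/N$. Hence $d_t^\beta(s)\le N\mu_t(s)$ and $d_t^{\sigma'}(s)\le2N\mu_t(s)$. The mixture $d_t=(1-w)d_t^{\sigma'}+wd_t^\beta$ thus satisfies $d_t(s)\le2N\mu_t(s)$.

Since $\sigma'$ and $\bar\sigma$ comply with $\Gamma$, (1) gives
$$d_t(s,a)-\Gamma(a|s)d_t(s)\ \ge\ w\,\alpha\pi(a|s)\,\mu_t(s)\ \ge\ \frac w{2N}\,\alpha\pi(a|s)\,d_t(s).$$
This proves compliance with $\Gamma+\kappa\alpha\pi$. ∎

### B.3 Proof of Lemma 3

We drop the index $k$ where it is clear. Since $\theta\le1/8$ and $\eta\le1/(48n)$, we have $\zeta\le1/2$ and $\psi\ge1/2$. In particular $B\succeq\psi I\succ0$, so every $M_k$ is invertible.

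*Step 5 is well defined.* Suppose $|z|\le1/2$. For $h\in\mathbb B$ we have $\theta/2\le w(h)\le3\theta/2$, and
$$|\psi h+\zeta z|\le\psi+\zeta/2=1-3\theta/2\le1-w(h).$$
So the argument of $\sigma_k$ lies in $\mathbb B$. If $\sigma_k(h)$ has weights $p+Wh$, then $\sigma_{k+1}(h)$ gives the old components the weights $(1-w(h))p+W(\psi h+\zeta z)$. These weights and $w(h)$ are affine in $h$.

*The target stays inside.* Step 3 ensures $\langle u,D\rangle\ge0$. By Step 1, it follows that $\langle z,\eta e\rangle=\theta\langle M^{-\top}z,D\rangle\ge0$. Therefore
$$|z_{k+1}|^2\le\frac{|(1-\zeta)z-\eta e|^2}{\psi^2}\le\frac{(1-\zeta)^2+4\eta^2}{4\psi^2}.$$
Since $\psi=(1-\zeta)+4\eta^2$ and $1-\zeta\ge1/2$, we have $\psi^2\ge(1-\zeta)^2+4\eta^2$. Hence $|z_{k+1}|\le1/2$.

*The total step length is bounded.* Suppose that $T\ge1$ iterations have been executed. Then
$$\exp\Big(-\sum_{k<T-1}\kappa_k\Big)\ge\alpha_{T-1}>\frac{\epsilon}{4H^2}.$$
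As $\kappa_{T-1}\le1$, this gives $\sum_{k<T}\kappa_k\le\Lambda$ and $\sum_{k<T}\theta_k\le4N\Lambda$.

*The volume is bounded.* We have $\|D\|_\infty\le2H$ and $M_{k+1}=\psi M_k+\frac\theta2De^\top$. If the rows of $M_k$ have Euclidean norm at most $H$, those of $M_{k+1}$ have norm at most $(1-3\theta)H+\theta H\le H$. By induction and Hadamard's inequality, $|\det M_T|\le H^n$.

*The volume grows.* We have $\det B=\psi^{n-1}(\psi+\eta/2)\ge\psi^n(1+\eta/2)$. Using $\ln\psi\ge-2(1-\psi)$ and $8n\eta^2\le\eta/6$,
$$\ln\det B\ge\frac\eta3-6n\theta-8n\eta^2\ge\frac\eta6-6n\theta .$$
Summing over $k$, and using $\det M_0=(\epsilon/4)^n$,
$$\sum_{k<T}\eta_k\le6n\ln(4H/\epsilon)+144\,nN\Lambda\le150\,nN\Lambda .$$

Every iteration has $\theta_k=1/8$ or $\eta_k=1/(48n)$. Hence $T\le32N\Lambda+7200\,n^2N\Lambda=O(n^2H\Lambda^2)$. ∎

### B.4 Proof of Lemma 4

Both claims hold for $k=0$. Assume that they hold for $k$. Fix $h\in\mathbb B$, and write $w=w_k(h)$ and $\tilde h=(\psi_kh+\zeta_kz_k)/(1-w)$.

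*Compliance.* The weights of $\sigma_k(\tilde h)$ and $\sigma_k(-\tilde h)$ are nonnegative and average to those of $\sigma_k(0)$. Hence $d_t^{\sigma_k(\tilde h)}\le2d_t^{\sigma_k(0)}$. Also $\kappa_k=\theta_k/(4N)\le w/(2N)$. Lemma 2, with $\bar\sigma=\sigma_k(0)$ and $\sigma'=\sigma_k(\tilde h)$, shows that $\sigma_{k+1}(h)$ complies with $\Gamma_{k+1}$.

*Values.* By Lemma 1 and the accuracy of $\hat D_k$, the correction in Step 3 has sup norm at most $H\delta(\alpha_k)/N+3\xi$. Thus
$$\|J(\beta_k)-J(\sigma_k(0))-D_k\|_\infty\le\Delta_k:=\frac{H\delta(\alpha_k)}N+4\xi .$$

By the induction hypothesis at $0$, the vector $J(\beta_k)-J(\sigma_{\rm in})$ is within $E_k+\Delta_k$ of $D_k-M_kz_k$. Using the hypothesis at $\tilde h$ as well, $J(\sigma_{k+1}(h))-J(\sigma_{\rm in})$ is within $E_k+w\Delta_k$ of
$$\begin{aligned}(1-w)M_k(\tilde h-z_k)+w(D_k-M_kz_k)&=M_k\big[\psi_kh-(1-\zeta_k)z_k+w\,\omega_k\big]\\&=M_k\big[B_kh-(1-\zeta_k)z_k+\eta_ke_k\big]\\&=M_{k+1}(h-z_{k+1}).\end{aligned}$$
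The second equality uses $w\,\omega_k=\eta_ke_k+\frac{\eta_k}2e_ke_k^\top h$. Finally, $w\le3\theta_k/2=6N\kappa_k$, so $E_k+w\Delta_k\le E_{k+1}$. ∎

### B.5 Proof of Theorem 1

Lemma 3 bounds $T$ deterministically. By Hoeffding's inequality and a union bound, $\tilde O(H^2/\xi^2)=\tilde O(H^4/\epsilon^2)$ fresh rollouts per iteration make all estimates $\xi$-accurate with probability $1-q$. We work on this event.

Let $\sigma=\sigma_T(z_T)$. By Lemma 4 and $\sum_k\kappa_k\le\Lambda$,
$$\|J(\sigma)-J(\sigma_{\rm in})\|_\infty\le\frac\epsilon4+\frac{24\epsilon}{50}+6H\sum_k\kappa_k\delta(\alpha_k).$$

The policy $\sigma$ complies with $\Gamma_T=(1-\alpha_T)\pi_{\rm out}$. So for $t<N$, its conditional action law at each state is within total variation distance $\alpha_T$ of $\pi_{\rm out}$. The law of $s_{t+1}$ is determined by $d_t$. By induction, $d_t^\sigma$ and $d_t^{\pi_{\rm out}}$ are within total variation distance $(t+1)\alpha_T$. Hence
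$$\|J(\sigma)-J(\pi_{\rm out})\|_\infty\le\alpha_T\sum_t(t+1)\gamma^t\le\alpha_TH^2\le\epsilon/4 .$$

For every policy, the coordinates of $V-J$ lie in $[0,\epsilon/50]$. Adding the three bounds proves the inequality. The two special cases follow from $\sum_k\kappa_k\le\Lambda$ and $\sum_k\kappa_k\alpha_k=1-\alpha_T\le1$. ∎

### B.6 Proof of Lemma 5

Let $\epsilon'=\epsilon/4$ and $\delta=\delta(1)$. For a level $v\in[0,H]$, let $b(v)=(v,b_1,\dots,b_m)$.

To test $v$, let $Y$ initially be the probability simplex in $\mathbb R^n$, and repeat the following steps.

1. Call $\texttt{Learn}(y,0,\rho)$ at the centroid $y$ of $Y$, and obtain $\pi$.
2. Estimate $V(\pi)-b(v)$ to accuracy $\epsilon'$ by some $x\in[-H,H]^n$.
3. If $\langle y,x\rangle<-\delta-\epsilon'$, reject $v$. Otherwise intersect $Y$ with $\{y':\langle y',x\rangle<-\delta-\epsilon'\}$.

Comparison with $\pi^*$ shows that no level $v\le V_r^{\pi^*}(\rho)$ is rejected.

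Each cut excludes the centroid, so it leaves at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). After $O(m\Lambda)$ cuts, the relative volume of $Y$ is below $(\epsilon'/2H)^m$, and we accept $v$.

Let $x_j$ be the estimates collected for an accepted level. Suppose that some $y^\circ$ in the simplex had $\max_j\langle y^\circ,x_j\rangle<-\delta-2\epsilon'$. Then $Y$ would contain the simplex scaled by $\epsilon'/(2H)$ about $y^\circ$, contradicting the volume bound. By the minimax theorem, some convex combination of the $x_j$ has all coordinates at least $-\delta-2\epsilon'$. The corresponding mixture has $V\ge b(v)-\delta-3\epsilon'$ in every coordinate.

Bisection on $v$ to precision $\epsilon'$ takes $O(\Lambda)$ tests and gives a $(\delta+4\epsilon')$-optimal mixture. Hoeffding's inequality gives the number of rollouts. ∎

## C Proofs for Section 5

### C.1 Proofs of Lemma 6 and Theorem 3

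Let $R=\langle u,g\rangle$, and start from any deterministic $\pi$. Let $V$ and $Q$ be the value functions of $\Gamma+\alpha\pi$ for $R$. Since $\|u\|_1=1$, one critic call gives $\hat Q$ with $\|\hat Q-Q\|_\infty\le\delta$.

Set $\pi'(s)\in\arg\max_a\hat Q(s,a)$ if this maximum exceeds $\hat Q(s,\pi(s))+2\delta$. Otherwise set $\pi'(s)=\pi(s)$. In both cases,
$$Q(s,\pi'(s))\ge Q(s,\pi(s)),\qquad Q(s,\pi'(s))\ge\max_aQ(s,a)-4\delta .$$

In the wrapped MDP, let $\mathcal T'$ be the Bellman operator of $\pi'$, with fixed point $V'$. Let $\mathcal T^*$ be the optimality operator, with fixed point $V^*$. The first inequality gives $\mathcal T'V\ge V$, and hence $V'\ge\mathcal T'V$. The second gives $\mathcal T'V\ge\mathcal T^*V-4\alpha\delta$. Therefore
$$\|V^*-V'\|_\infty\le\gamma\|V^*-V\|_\infty+4\alpha\delta .$$

Initially, $\|V^*-V\|_\infty\le H\|\mathcal T^*V-V\|_\infty\le2\alpha H^2$. After $\lceil H\ln(2H/\delta)\rceil$ updates, the error at every state is at most $\alpha H\delta+4\alpha H\delta$. This proves Lemma 6.

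For Theorem 3, take $\delta=\epsilon/H^2$. Lemma 5 and the second special case of Theorem 1 give a total error of at most $2\epsilon+5H\delta+30H^2\delta\le37\epsilon$. Each of the $O(m^2H\Lambda^2)$ learner calls uses $O(H\Lambda)$ critic calls. ∎

### C.2 Proof of Corollary 1

To evaluate $\pi$, draw $K$ independent pairs from $\varsigma$ and run one truncated rollout from each. For every $i$, fit $\hat f\in\mathcal F$ to the returns $Z$ of $g_i$ by least squares.

Let $\bar\epsilon$ be $\epsilon_{\rm bias}$ plus the truncation error. Some $f^\circ\in\mathcal F$ is uniformly within $\bar\epsilon$ of the conditional mean of $Z$. For $f\in\mathcal F$, put $\Delta_f^2=\mathbb E_\varsigma[(f-f^\circ)^2]$ and $X_f=(f-Z)^2-(f^\circ-Z)^2$. Then
$$\mathbb E[X_f]\ge\Delta_f^2-2\bar\epsilon\Delta_f,\qquad \mathbb E[X_f^2]\le36H^2\Delta_f^2,\qquad |X_f|\le9H^2 .$$

The empirical mean of $X_{\hat f}$ is nonpositive. Bernstein's inequality and a union bound over $\mathcal F$ give, with probability $1-q'$,
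$$\Delta_{\hat f}=O\big(\bar\epsilon+H\sqrt{\ln(|\mathcal F|/q')/K}\big).$$

By Assumption 2, $\|\hat f-Q^\pi_{g_i}\|_\infty\le\sqrt C\Delta_{\hat f}+2\bar\epsilon$. Hence $K=\tilde O(CH^6\ln|\mathcal F|/\epsilon^2)$ rollouts of length $\tilde O(H)$ give an $O(\epsilon/H^2)$-accurate critic. Apply Theorem 3, with a union bound over the $n$ rewards and the $\tilde O(m^2H^2)$ calls. ∎

### C.3 Proof of Proposition 3

We may assume that the features $\varphi$ span $\mathbb R^d$ and that $|\mathcal A|\ge2$. By Kiefer and Wolfowitz (1960), there are a distribution $\varsigma$ and coordinates in which $\mathbb E_\varsigma[\varphi\varphi^\top]=I$ and $|\varphi|\le\sqrt d$.

Apply the regression of Section C.2 to a net of the bounded linear functions, for which $C=d$ and $\ln|\mathcal F|=\tilde O(d)$. This gives an $O(\epsilon/H)$-accurate critic. Lemmas 5 and 6 then give an $O(\epsilon)$-optimal mixture $\sigma$ after $O(mH\Lambda^3)$ critic calls.

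Let $\mu=(1-\gamma)\sum_t\gamma^td_t^\sigma$ and $\pi_\vartheta(a|s)\propto e^{\langle\vartheta,\varphi(s,a)\rangle}$. Define $L(\vartheta)=-\mathbb E_\mu[\ln\pi_\vartheta(a|s)]$, so that
$$-\nabla L(\vartheta)=\mathbb E_\mu\big[\varphi(s,a)-\mathbb E_{a'\sim\pi_\vartheta(\cdot|s)}\varphi(s,a')\big].$$

Each $Q_{g_i}^{\pi_\vartheta}$ is within $\epsilon_{\rm bias}$ of some $\langle x,\varphi\rangle$, and $|x|^2=\mathbb E_\varsigma\langle x,\varphi\rangle^2\le4H^2$. The performance difference identity states that $V_i(\sigma)-V_i(\pi_\vartheta)=H\,\mathbb E_\mu[Q^{\pi_\vartheta}_{g_i}-V^{\pi_\vartheta}_{g_i}]$. Hence
$$\|V(\sigma)-V(\pi_\vartheta)\|_\infty\le2H^2|\nabla L(\vartheta)|+2H\epsilon_{\rm bias}.\tag{2}$$

Let $\epsilon'=\epsilon/(4H^2)$ and $\lambda=\epsilon'^2/(2\ln|\mathcal A|)$. Let $\hat L$ be the empirical version of $L$ on independent samples from $\mu$, and let $\hat\vartheta$ minimize $\hat L(\vartheta)+\frac\lambda2|\vartheta|^2$. Comparison with $\vartheta=0$ gives $|\hat\vartheta|\le\epsilon'/\lambda$. Thus $|\nabla\hat L(\hat\vartheta)|=\lambda|\hat\vartheta|\le\epsilon'$.

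The per-sample gradients have norm at most $2\sqrt d$ and are $d$-Lipschitz in $\vartheta$. Apply Hoeffding's inequality over nets of the ball of radius $\epsilon'/\lambda$ and of the unit sphere. With $\tilde O(d^2/\epsilon'^2)$ samples, $|\nabla L-\nabla\hat L|\le\epsilon'$ holds on this ball with high probability. By (2), $\pi_{\hat\vartheta}$ is $O(\epsilon)$-optimal. ∎
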